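# Sharp Thresholds for the Relative Optimality Gap of Compressed Dose Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiotherapy planning penalizes the dose to healthy tissue through a term $\|Ax\|^2$, where both the dose matrix $A$ and the $n$ beamlet intensities $x$ are nonnegative. We ask how far $A$ can be compressed if the relative optimality gap must stay bounded, whatever convex penalties and constraints make up the rest of the problem. Standard reductions stop at order $n^2$ entries, which is optimal for signed data. For nonnegative data we show that the required size drops from $n^2$ to $n^{3/2}$ at a sharp threshold. The threshold is an approximation ratio of $(3+2\sqrt2)/4\approx1.457$ if one sparse matrix must replace $A$ in every problem. It is $4/3$ for arbitrary randomized methods, and a few sparse solves approach it. It is $2$ for estimating the penalty itself. Above the thresholds, ratio $\alpha\le c\sqrt n$ costs $\tilde\Theta(n^{3/2}/\alpha)$. All size bounds are tight up to logarithmic factors.

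## 1 Introduction

A radiotherapy plan must deliver a prescribed dose to a tumor while sparing the tissue around it. The body is divided into voxels and the beams into $n$ beamlets. A dense dose influence matrix maps beamlet intensities to voxel doses, and its size dominates the cost of planning.

Adeli, Tefagh, Jhanwar and Zarepisheh [3] replace this matrix by a sparse random one, using their Randomized Minor-value Rectification (RMR) algorithm, and solve the resulting surrogate problem. They measure the outcome by the *relative* optimality gap, which lies between 9% and 33% on their lung cases at 98% sparsity. Their theoretical bound is additive, however, and grows with the norms of the solutions. This suggests a question: **how sparse can a surrogate be if its relative gap must be bounded for every dose matrix?**

In the quadratic model of [3], healthy structures have prescribed dose zero. Their total penalty is therefore $\|Ax\|^2$, where $A\in\mathbb R_+^{m\times n}$ consists of the weighted healthy rows. We assume that $A$ has no zero column and write the problem as

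$$
\text{minimize}\quad F(x)=\|Ax\|^2+\psi(x). \tag{1}
$$

The function $\psi$ collects the tumor penalties, the smoothing term and all constraints. We require only that $\psi:\mathbb R^n\to[0,\infty]$ is closed, convex, finite somewhere, and infinite outside $\mathbb R^n_+$. Call such a function *admissible*, and let $\mathrm{OPT}=\min F$.

We compress $A$ before $\psi$ is known and keep $\psi$ exact, so every plan we return is feasible. Tumor penalties and maximum-dose constraints admit no comparable compression (Remark 4.3). For $\alpha\ge1$ we consider three guarantees.

- An **$\alpha$-estimator** is a function $E$ with $\|Ax\|^2\le E(x)\le\alpha\|Ax\|^2$ for all $x\ge0$.
- An **$\alpha$-surrogate** is a matrix $S$ with $n$ columns such that, for every admissible $\psi$, the function $\|Sx\|^2+\psi(x)$ attains its minimum and every minimizer has $F(x)\le\alpha\,\mathrm{OPT}$.
- An **$\alpha$-planner** is a randomized summary of $A$ together with an arbitrary decoder. For each admissible $\psi$, the decoder sees only the summary and $\psi$. With probability at least $2/3$ it returns $x$ with $F(x)\le\alpha\,\mathrm{OPT}$.

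The size of a surrogate is its number of nonzeros. The other two are measured in bits. Theorems 3.5, 3.6, 4.1 and 4.2 determine all three sizes.

**Table 1: Worst-case size for fixed $\alpha>1$.**

| Guarantee | Threshold | $\alpha$ below it | $\alpha$ above it |
|---|---|---|---|
| Estimator | $2$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^{3/2})$ |
| Surrogate | $\alpha_\star=(3+2\sqrt2)/4$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^{3/2})$ |
| Planner | $4/3$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^{3/2})$ |

Thus a relative gap of 34% can always be guaranteed from about $n^{3/2}$ numbers. A gap of 33% requires order $n^2$ bits, whatever the method.

## 2 Related Work

Earlier compression methods fall into two groups. The first samples entries so that $\|A-S\|$ is small. It began with Achlioptas and McSherry [2] and includes Arora et al. [5], Drineas and Zouzias [11], Achlioptas et al. [1], Braverman et al. [8] and RMR [3]. Tefagh et al. [16] add a low-rank term and control the Frobenius error. These guarantees are additive, and a relative version can be very expensive. If $A$ is the all-ones matrix, requiring $\|(A-S)x\|\le\frac12\|Ax\|$ on the coordinate vectors already forces $3mn/4$ nonzeros.

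The second group reduces the number of rows. Subspace embeddings [6, 9] give relative guarantees, including for nonnegative least squares [7]. In the worst case they leave at least order $n^2$ entries, as a QR factorization does. Pilanci and Wainwright [13] bound the number of rows through the Gaussian width of a tangent cone, but that bound can also be of order $n$. Andoni et al. [4] prove that approximating a general positive semidefinite form at all real vectors takes $\Omega(n^2)$ bits. We know of no earlier $o(n^2)$ bound for Problem (1) at any constant ratio.

Our method divides the columns between the two groups of techniques. The subroutines are known: row selection [6], a variant of the sampling rule of [8], and Gordon's theorem [12]. A fresh projection in each round also appears in [14]. The analysis combines a variational inequality with a scalar quadratic inequality. We borrow this pattern from the proof by Correa et al. [10] of the $4/3$ price of anarchy for affine routing [15]. Our contributions are the column split, the resulting surrogate and planner, and the matching lower bounds.

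**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{nnz}$ for the number of nonzeros, and $\mathbf 1$ for the all-ones vector. Column $j$ of $A$ is $a_j$, and $A_J,x_J$ are restrictions to a column set $J$. Vector inequalities are entrywise. The notation $\tilde\Theta$ hides powers of $\log n$, and $C,c$ are positive absolute constants. We repeatedly use

$$
\|u+v\|^2\ge\|u\|^2+\|v\|^2\qquad(u,v\ge0). \tag{2}
$$

In particular, if $A\ge0$ has columns of norm at least one, then $\|Ax\|\ge\|x\|$ for all $x\ge0$.

## 3 Algorithm Description

Beamlets that overlap few others form a matrix of small spectral norm, whose entries can be sampled. Beamlets that overlap many others generate a cone of small Gaussian width, which can be projected to low dimension. We call these columns *narrow* and *wide*. A greedy pass puts every column into one of the two classes. The main loss comes from the interaction between the classes, which Theorem 4.1 shows cannot be stored cheaply.

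Throughout this section $n^{-1/2}\le\eta\le1/100$. All proofs are in Appendix A.

---

**Algorithm 1** Split, Sample and Project

**input** $A\ge0$ and accuracy $\eta$

1. Select and reweight $O(n/\eta^2)$ rows by Theorem A.3, obtaining $A'\ge0$. Rescale the variables so that the columns $a'_j$ have unit norm.
2. Set $\lambda=\eta\sqrt n$ and $z=0$. For $j=1,\dots,n$, add $a'_j$ to $z$ if $\langle a'_j,z\rangle<\lambda$.
3. Using the final $z$, let $N=\{j:\langle a'_j,z\rangle<\lambda\}$, and let $W$ be its complement.
4. Sample $A'_N$ by Lemma 3.2, repeating until both conclusions hold. Call the result $B_N$. Put $B_W=A'_W$ and $B=[B_W\ B_N]$.
5. Set $d=\lceil C\eta^{-3}\sqrt n\log n\rceil$ and $T=\lceil\log_2(1/\eta)\rceil$. Draw independent matrices $\Pi_1,\dots,\Pi_T$ with $d$ rows and independent $\mathcal N(0,1/d)$ entries.

**output** $B_N$ and $\Pi_1B,\dots,\Pi_TB$

---

Rescaling preserves admissibility, so we work in the rescaled variables. Empty blocks are omitted.

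**Lemma 3.1** (Column split). *For any nonnegative $A'$ with unit columns and any $\lambda\ge1$, Steps 2 and 3 give*

$$
\|A'_N\|^2\le\lambda,\qquad \|x\|_1^2\le\frac{3n}{\lambda}\|A'_Wx\|^2\quad\text{for all }x\in\mathbb R_+^W.
$$

**Lemma 3.2** (Narrow columns). *Let $M\in\mathbb R_+^{m\times n}$ have columns of norm at least one, let $\|M\|^2\le\lambda$, and let $0<\epsilon\le1$. Independent sampling of entries gives a matrix $\tilde M\ge0$ which, with probability at least $1/2$, satisfies*

$$
\|M-\tilde M\|\le\epsilon,\qquad \mathrm{nnz}(\tilde M)=O\big(\epsilon^{-2}\lambda(m+n)\log(m+n)\big).
$$

**Lemma 3.3** (Wide columns). *Let $M\ge0$ have at most $n$ columns, each of norm at most $2$. Suppose $\|x\|_1^2\le s\|Mx\|^2$ for all $x\ge0$, where $s\ge1$. Fix a vector $h\ge0$ and $0<\epsilon\le1/2$. Let $\Pi$ have $d\ge C\epsilon^{-2}s\log n$ rows and independent $\mathcal N(0,1/d)$ entries. With probability at least $1-n^{-2}$, all $y,y'$ in the cone $\{Mx+th:x\ge0,\ t\ge0\}$ satisfy*

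$$
\big|\|\Pi y\|^2-\|y\|^2\big|\le\epsilon\|y\|^2,\qquad
|\langle\Pi y,\Pi y'\rangle-\langle y,y'\rangle|\le3\epsilon\|y\|\|y'\|.
$$

The two optimization thresholds come from the next lemma, applied to each coordinate of the dose. Put $\theta=1+1/\sqrt2$, so that $\alpha_\star=\theta^2/2$.

**Lemma 3.4** (Scalar inequalities). *For all $a,b,a',b'\ge0$,*

$$
(a+b)^2+2\theta(aa'+bb')\le2\theta(a^2+b^2)+\alpha_\star(a'+b')^2, \tag{3}
$$

$$
2(aa'+bb')\le a^2-ab+b^2+\tfrac43(a'+b')^2. \tag{4}
$$

The simplest use of Algorithm 1 discards the interaction between the classes. Define

$$
S_0=\begin{pmatrix}\Pi_1B_W&0\\0&B_N\end{pmatrix},\qquad S=\sqrt{\frac{\theta}{1-14\eta}}\;S_0 .
$$

**Theorem 3.5** (One sparse surrogate). *The matrix $S$ is computed in expected polynomial time and has $O(\eta^{-3}n^{3/2}\log n)$ nonzeros. With probability at least $1-1/n$, both of the following hold.*

(a) *The function $2\|S_0x\|^2/(1-6\eta)$ is a $(2+O(\eta))$-estimator.*

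(b) *For some $\alpha=\alpha_\star+O(\eta)$, the matrix $S$ is an $\alpha$-surrogate, and*

$$
\|Ax\|^2\le\alpha\|Ay\|^2+2\langle Sx,S(x-y)\rangle\qquad\text{for all }x,y\ge0. \tag{5}
$$

To improve the ratio, we let the wide beamlets respond to the narrow dose of the previous round, and we double the penalty on the narrow beamlets. Each round uses only the output of Algorithm 1.

---

**Algorithm 2** Repeated Sparse Solves

**input** the output of Algorithm 1 and an admissible $\psi$

Set $x^0=0$. For $k=1,\dots,T$, compute

$$
x^k\in\arg\min_x\ \big\|\Pi_kB_Wx_W+\Pi_kB_Nx_N^{k-1}\big\|^2+2\|B_Nx_N\|^2+\psi(x).
$$

**output** $x^T$

---

**Theorem 3.6** (Relative gap one third). *For each admissible $\psi$, with probability at least $1-1/n$, Algorithm 2 is well defined and*

$$
F(x^T)\le\big(\tfrac43+O(\eta)\big)\mathrm{OPT}.
$$

*The matrix in each of its $\lceil\log_2(1/\eta)\rceil$ subproblems has $O(\eta^{-3}n^{3/2}\log n)$ nonzeros.*

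**Theorem 3.7** (Large ratios). *For $C\le\alpha\le\sqrt n$, every $A\ge0$ has an $\alpha$-surrogate $S$ with $O(n^{3/2}\log n/\alpha)$ nonzeros for which $\|Sx\|^2$ is also an $\alpha$-estimator.*

These counts convert to bits at a cost of $O(\log n)$. On the orthant $\|x\|\le2\|Bx\|$, so rounding the stored entries to $O(\log n)$ bits adds only $O(\eta)$ to each relative error in the proofs. The same applies to Theorem 3.7. We also store the $n$ column scales, to relative accuracy $\eta$. These take $O(n\log n)$ bits when the column norms are polynomially bounded above and below.

*Remark 3.8* (Tuning the weights). Inequality (5) is preserved by nonnegative linear combinations. If each healthy structure is compressed separately, Theorem 3.5(b) therefore holds for all choices of positive structure weights at once.

*Remark 3.9* (Equal overlaps). Suppose $A$ has unit columns and every row of $A^\top A$ sums to the same number $\mu$. Then $\|A\|^2=\mu$ and $A^\top A\succeq(\mu/n)\mathbf 1\mathbf 1^\top$. All columns can be treated as narrow if $\mu\le\eta\sqrt n$, and as wide otherwise. The same size then gives ratio $1+O(\eta)$.

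## 4 Lower Bounds

### 4.1 Results

The following bounds hold for all sufficiently large $n$, and the hard matrices have entries in $\{0,1\}$. Surrogates may have arbitrary real entries and any number of rows. Decoders may use unlimited time and shared randomness.

**Theorem 4.1** (The thresholds are exact). *Fix $\alpha\ge1$. With implied constants depending on $\alpha$:*

(a) *If $\alpha<4/3$, an $\alpha$-planner needs $\Omega(n^2)$ bits.*

(b) *If $\alpha<2$, an $\alpha$-estimator needs $\Omega(n^2)$ bits.*

(c) *If $\alpha<\alpha_\star$, there is a matrix for which every $\alpha$-surrogate has $\Omega(n^2/\log n)$ nonzeros.*

**Theorem 4.2** (The exponent $3/2$ is exact). *For $1\le\alpha\le c\sqrt n$, every $\alpha$-planner or $\alpha$-estimator needs $\Omega(n^{3/2}/\alpha)$ bits in the worst case. There is also a matrix for which every $\alpha$-surrogate has $\Omega(n^{3/2}/(\alpha\log n))$ nonzeros.*

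The proof of Theorem 4.1(a) applies even when $\psi$ consists only of nonnegativity and the quadratic penalty of [3] on two tumor voxels.

*Remark 4.3* (Signs and the other terms). Let $b_1,\dots,b_\ell\in\{0,1\}^\ell$ each have $\ell/3$ ones, and consider plans $x=(z,e_j)$.

- For the signed matrix $A=[I,-b_1,\dots,-b_\ell]$, the term $\|Ax\|^2$ vanishes only at $z=b_j$.
- For $A=[I,b_1,\dots,b_\ell]$, the tumor penalty $\|Ax-\mathbf 1\|^2$ vanishes only at $z=\mathbf 1-b_j$.
- That is also the only point with $Ax\le\mathbf 1$ and $\mathbf 1^\top z=2\ell/3$.

In each case, a feasible plan with finite ratio reveals $b_j$. By Lemma A.5 this requires $\Omega(n^2)$ bits.

### 4.2 Limitations and Broader Impacts

These are asymptotic worst-case results, and we report no experiments. At a few thousand beamlets, our constants give no advantage over a QR factorization. Rows that occur in tumor penalties or dose constraints remain in $\psi$ uncompressed. The surrogate has signed entries, and its rows do not represent voxels. We leave open the logarithmic factors, the best dependence on $\eta$, and the behavior exactly at each threshold.

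The results apply to any problem of the form (1). For radiotherapy, they show that a subquadratic method with a guaranteed gap below one third must use more than nonnegativity, for example the regularity in Remark 3.9.

## 5 Conclusion

For a nonnegative matrix acting on nonnegative variables, a bounded relative optimality gap costs $\tilde\Theta(n^{3/2})$ entries once the allowed ratio passes a threshold. Below the threshold it costs $\tilde\Theta(n^2)$. The threshold is $(3+2\sqrt2)/4$ for a single surrogate that serves every problem, and $4/3$ for arbitrary randomized methods. One split of the columns gives both upper bounds.

## A Proofs

### A.1 Proof of Lemma 3.1

*Proof.* The vector $z$ only grows, so every column in $N$ was added to it. Hence, for $j\in N$,

$$
\sum_{i\in N}\langle a'_j,a'_i\rangle\le\langle a'_j,z\rangle<\lambda .
$$

The Gram matrix of $A'_N$ is symmetric and nonnegative with row sums below $\lambda$, so its norm is at most $\lambda$.

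Each addition increases $\|z\|^2$ by at most $2\lambda+1\le3\lambda$, as in the analysis of the perceptron. For $x\in\mathbb R_+^W$ it follows that

$$
\lambda\|x\|_1\le\langle A'_Wx,z\rangle\le\sqrt{3\lambda n}\,\|A'_Wx\|.\qquad\square
$$

### A.2 Proof of Lemma 3.2

**Theorem A.1** (Matrix Bernstein [17]). *Let $X_i$ be independent, mean-zero $m\times n$ matrices with $\|X_i\|\le R$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $\sigma^2$. Then*

$$
\mathbb P\Big\{\big\|\textstyle\sum X_i\big\|\ge t\Big\}\le(m+n)\exp\Big(\dfrac{-t^2/2}{\sigma^2+Rt/3}\Big).
$$

*Proof of the lemma.* Let $r_i$ and $c_j$ be the row and column sums of $M$, and note that $c_j\ge1$. Set

$$
K=3\epsilon^{-2}\log(4(m+n)),\qquad p_{ij}=\min\{1,KM_{ij}(r_i+c_j)\}.
$$

Independently replace each nonzero entry by $M_{ij}/p_{ij}$ with probability $p_{ij}$, and by zero otherwise.

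If $p_{ij}<1$, the error in that entry has magnitude at most $1/K$ and variance at most $M_{ij}/(K(r_i+c_j))$. These variances sum to at most $1/K$ along each row and each column. Theorem A.1 with $R=\sigma^2=1/K$ bounds the probability of error greater than $\epsilon$ by $(m+n)e^{-3K\epsilon^2/8}\le1/4$. Moreover,

$$
\mathbb E\,\mathrm{nnz}(\tilde M)\le K\big(\|M\mathbf 1\|^2+\|M^\top\mathbf 1\|^2\big)\le K\lambda(m+n).
$$

By Markov's inequality, four times this count is exceeded with probability at most $1/4$. $\square$

### A.3 Proof of Lemma 3.3

**Theorem A.2** (Gordon [12], with Gaussian concentration). *Let $U$ be a set of unit vectors, and let $\omega(U)=\mathbb E\sup_{y\in U}\langle g,y\rangle$ for a standard Gaussian vector $g$. Let $G$ be a standard Gaussian matrix with $d$ rows. With probability at least $1-2e^{-t^2/2}$, every $y\in U$ satisfies $\big|\|Gy\|-\sqrt d\big|\le\omega(U)+t+1$.*

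*Proof of the lemma.* Let $y=Mx+th$ be a unit vector in the cone. By (2), $\|Mx\|\le1$ and $\|th\|\le1$, so $\|x\|_1\le\sqrt s$. Thus

$$
\langle g,y\rangle\le\sqrt s\,\|M^\top g\|_\infty+|\langle g,h\rangle|/\|h\|,
$$

with the last term omitted if $h=0$. The unit vectors of the cone therefore have width at most $2\sqrt{2s\log(2n)}+1$, and Theorem A.2 gives the norm estimate.

For unit vectors $y,y'$ in the cone, apply that estimate to $y$, $y'$ and $y+y'$. Polarization bounds the inner product error by $\epsilon(1+1+4)/2=3\epsilon$. $\square$

### A.4 Proof of Lemma 3.4

*Proof.* By symmetry assume $a\ge b$. Put $o=a'+b'$, so that $aa'+bb'\le ao$.

Inequality (3) follows from $2\theta ao\le2a^2+\alpha_\star o^2$ and

$$
2\theta(a^2+b^2)-2a^2-(a+b)^2=(\sqrt2+1)\big((\sqrt2-1)a-b\big)^2\ge0 .
$$

Inequality (4) follows from $2ao\le\frac34a^2+\frac43o^2$ and $a^2-ab+b^2=\frac34a^2+(\frac a2-b)^2$. $\square$

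### A.5 Proof of Theorem 3.5

**Theorem A.3** (Batson, Spielman and Srivastava [6]). *Given $A\in\mathbb R^{m\times n}$ and $0<\epsilon<1$, one can in polynomial time select $O(n/\epsilon^2)$ rows and multiply them by positive weights so that the result $A'$ satisfies $(1-\epsilon)\|Ax\|\le\|A'x\|\le(1+\epsilon)\|Ax\|$ for all $x$.*

*Proof of Theorem 3.5.* The matrix $A'$ has $O(n/\eta^2)=O(n^2)$ rows. Lemmas 3.1 and 3.2 with $\epsilon=\eta$ give $\mathrm{nnz}(B_N)=O(\eta^{-3}n^{3/2}\log n)$. Each $\Pi_kB$ has $dn$ entries, which is of the same order.

For $x\ge0$ we have $\|(A'-B)x\|\le\eta\|x\|\le\eta\|A'x\|$. Together with Theorem A.3, this gives

$$
(1-5\eta)\|Ax\|^2\le\|Bx\|^2\le(1+5\eta)\|Ax\|^2. \tag{6}
$$

Apply Lemma 3.3 to $B_W$ and $\Pi_1$, with $s=3\sqrt n/\eta$, $h=0$ and $\epsilon=\eta$. For $x,y\ge0$, define the nonnegative vectors

$$
u=B_Wx_W,\quad v=B_Nx_N,\quad u'=B_Wy_W,\quad v'=B_Ny_N.
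$$

(a) We have $\frac12\|Bx\|^2\le\|u\|^2+\|v\|^2\le\|Bx\|^2$. Also $\|S_0x\|^2$ is within a factor $1\pm\eta$ of $\|u\|^2+\|v\|^2$. The claim follows from (6).

(b) Use Lemma 3.3, and then sum (3) over the coordinates:

$$
\begin{aligned}
2\theta\langle S_0x,S_0(x-y)\rangle
&\ge2\theta\big(\|u\|^2+\|v\|^2-\langle u,u'\rangle-\langle v,v'\rangle\big)-\theta\eta\big(5\|u\|^2+3\|u'\|^2\big)\\
&\ge(1-9\eta)\|Bx\|^2-(\alpha_\star+6\eta)\|By\|^2 .
\end{aligned}
$$

By (6), this proves (5) with $\alpha=(\alpha_\star+6\eta)(1+5\eta)/(1-14\eta)$.

By (a), $\|Sx\|^2$ is coercive on the orthant, so $\|Sx\|^2+\psi(x)$ attains its minimum. Let $x$ be any minimizer and let $y$ solve (1). First-order optimality gives $2\langle Sx,S(x-y)\rangle\le\psi(y)-\psi(x)$. Substituting in (5) yields

$$
F(x)\le\alpha\|Ay\|^2+\psi(y)\le\alpha\,\mathrm{OPT}.\qquad\square
$$

### A.6 Proof of Theorem 3.6

*Proof.* Condition on $B$. Let $x^*$ minimize $\|Bx\|^2+\psi(x)$, with value $R^2$. Write

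$$
u_k=B_Wx^k_W,\qquad v_k=B_Nx^k_N,\qquad p_k=u_k+v_{k-1},
$$

and define $u_*,v_*$ in the same way from $x^*$. All these vectors are nonnegative.

The vector $v_{k-1}$ is independent of $\Pi_k$, so Lemma 3.3 applies in round $k$ with $h=v_{k-1}$. Its conclusion holds in all rounds with probability at least $1-T/n^2\ge1-1/n$. On this event every subproblem is coercive and has a minimizer.

*The iterates are bounded.* Suppose $\|v_{k-1}\|\le2R$, which is true for $k=1$. Comparing $x^k$ with $x^*$ and using (2) and $\psi\ge0$ gives

$$
(1-\eta)\big(\|u_k\|^2+\|v_{k-1}\|^2\big)+2\|v_k\|^2
\le(1+\eta)\big(\|u_*\|+\|v_{k-1}\|\big)^2+2\|v_*\|^2+\psi(x^*).
$$

Since $\|u_*\|^2+\|v_*\|^2+\psi(x^*)\le R^2$, it follows that

$$
(1-\eta)\|u_k\|^2+2\|v_k\|^2\le(6+12\eta)R^2 .
$$

By induction, $\|v_k\|\le2R$, $\|u_k\|\le3R$ and $\|p_k\|\le5R$ for every $k$.

*A variational inequality.* Let $y$ be $x^*$ or one of $x^1,\dots,x^T$, with wide and narrow doses $u',v'$. First-order optimality of $x^k$ and Lemma 3.3 give

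$$
\psi(x^k)-\psi(y)\le2\langle p_k,u'-u_k\rangle+4\langle v_k,v'-v_k\rangle+180\eta R^2. \tag{7}
$$

The last term bounds the projection error $6\eta\|p_k\|(\|u'\|+\|u_k\|)$.

*The narrow doses stabilize.* Let $D_k=\|v_k-v_{k-1}\|^2$ and $\Delta=u_{k+1}-u_k$. Add (7) for round $k$ with $y=x^{k+1}$ to (7) for round $k+1$ with $y=x^k$. This gives

$$
4D_{k+1}\le-2\|\Delta\|^2-2\langle v_k-v_{k-1},\Delta\rangle+360\eta R^2\le\tfrac12D_k+360\eta R^2 .
$$

Since $D_1\le4R^2$, we obtain $D_T\le(4\cdot8^{1-T}+103\eta)R^2\le104\eta R^2$.

*The last iterate is nearly optimal.* Drop the index $T$ from $p_T,u_T,v_T$. Summing (4) over the coordinates of $p,2v,u_*,v_*$ gives

$$
2\langle p,u_*\rangle+4\langle v,v_*\rangle\le\|p\|^2-2\langle p,v\rangle+4\|v\|^2+\tfrac43\|Bx^*\|^2 .
$$

Insert this into (7) with $k=T$ and $y=x^*$:

$$
\psi(x^T)+2\langle p,u+v\rangle-\|p\|^2\le\psi(x^*)+\tfrac43\|Bx^*\|^2+180\eta R^2 .
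$$

Because $u+v-p=v_T-v_{T-1}$, the left side equals $\psi(x^T)+\|Bx^T\|^2-D_T$. Hence $\|Bx^T\|^2+\psi(x^T)\le(\frac43+284\eta)R^2$. Applying (6) to both sides completes the proof. $\square$

### A.7 Proof of Theorem 3.7

*Proof.* Fix an integer $1\le g\le\sqrt n$. Normalize the columns of $A$ and apply Lemma 3.1 to $A$ with $\lambda=\sqrt n$.

*Wide columns.* Append the row $(g/\sqrt n)^{1/2}\mathbf 1^\top$ to $A_W$, obtaining $M$. For $x\ge0$,

$$
\|A_Wx\|^2\le\|Mx\|^2\le4g\|A_Wx\|^2,\qquad \|x\|_1^2\le(\sqrt n/g)\|Mx\|^2 .
$$

Lemma 3.3 with $\epsilon=1/2$ gives a matrix $\Pi M$ with $O(n^{3/2}\log n/g)$ entries.

*Narrow columns.* Partition $N$ into $g$ groups. Define the load of a column in a group as the sum of its inner products with the other columns in that group. Every column has load at most $\sqrt n/g$ in some group. Whenever its load in its own group exceeds $1+\sqrt n/g$, move it to such a group. Each move lowers the sum of within-group inner products by at least one, so the process stops. By the row-sum bound, the final groups satisfy $\|A_{N_i}\|^2\le2+\sqrt n/g\le3\sqrt n/g$.

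To each group apply Theorem A.3 with $\epsilon=1/2$, double the result, and apply Lemma 3.2 with $\epsilon=1/2$. This gives matrices $M_i$ with $O(|N_i|\sqrt n\log n/g)$ nonzeros. As in (6), $\|M_ix\|$ is within absolute constant factors of $\|A_{N_i}x\|$ for $x\ge0$.

*Combining the blocks.* Let $S$ be block diagonal with blocks $\Pi M$ and $\sqrt g\,M_i$. Up to absolute constant factors, $\|Sx\|^2$ equals

$$
\|Mx_W\|^2+g\sum_i\|A_{N_i}x_{N_i}\|^2 .
$$

By Cauchy–Schwarz and (2), this lies between $\frac12\|Ax\|^2$ and $4g\|Ax\|^2$. Take $g=\lfloor\alpha/C\rfloor$ and rescale $S$, so that $\|Sx\|^2$ is an $\alpha$-estimator. Then $F\le\|S\cdot\|^2+\psi\le\alpha F$, so $S$ is an $\alpha$-surrogate. $\square$

### A.8 Proof of Theorem 4.1

We begin with three lemmas.

**Lemma A.4.** *Let $b$ be uniform among the vectors in $\{0,1\}^\ell$ with exactly $\beta\ell$ ones. For fixed $\zeta\ne0$ and $t>0$,*

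$$
\mathbb P\{\langle\zeta,b-\beta\mathbf 1\rangle\ge t\|\zeta\|\}\le(\ell+1)e^{-2t^2}.
$$

*Proof.* For independent Bernoulli$(\beta)$ coordinates, Hoeffding's inequality gives the bound $e^{-2t^2}$. Their sum equals its mode $\beta\ell$ with probability at least $1/(\ell+1)$. Condition on that event. $\square$

**Lemma A.5** (Counting). *Let $b_1,\dots,b_r$ be independent. Suppose that whether a guess for $b_j$ succeeds depends only on the guess and on $b_j$, and that each fixed guess succeeds with probability at most $p$. If a randomized $L$-bit summary yields guesses that each succeed with probability at least $2/3$, then $L\ge\frac r2\log_2\frac1{4p}-2$.*

*Proof.* By Markov's inequality, at least half the guesses succeed with probability at least $1/3$. Fix the randomness of the scheme so that this remains true. There are now at most $2^L$ lists of guesses. For each fixed list, at least half succeed with probability at most $2^rp^{r/2}$. Hence $2^{L+r}p^{r/2}\ge1/3$. $\square$

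**Lemma A.6** (Surrogates have bounded distortion). *Let $A$ be a zero-one matrix with between $1$ and $n$ ones per column. Let $S$ be an $\alpha$-surrogate, with $\alpha\le n$. Then a positive multiple $S'$ of $S$ satisfies*

$$
\|Ax\|\le\|S'x\|\le6\sqrt\alpha\,\|Ax\|\qquad(x\ge0).
$$

*If $\mathrm{nnz}(S)\le n^2$, there is also a matrix $\hat S$ with $\|\hat S-S'\|\le1/n$ that is described, up to zero rows, by $O(\mathrm{nnz}(S)\log n)$ bits.*

*Proof.* Take $x,y\ge0$ with $\|Ax\|=\|Ay\|=1$, and put $\kappa=2\sqrt\alpha$. Let $\psi$ be zero on the segment from $x$ to $\kappa y$ and infinite elsewhere. Then $\mathrm{OPT}\le1$.

A surrogate minimizer $(1-t)x+t\kappa y$ has true cost at least $t^2\kappa^2$, so $t\le1/2$. In particular $\kappa y$ is not a minimizer, which implies $Sy\ne0$. Comparing the minimizer with $\kappa y$ gives

$$
(1-t)\|Sx\|-t\kappa\|Sy\|\le\kappa\|Sy\| .
$$

Hence $\|Sx\|\le3\kappa\|Sy\|$, which proves the first claim.

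The entries of $S'$ have magnitude at most $6n$. To obtain $\hat S$, round them to multiples of $n^{-2}$ and list their values and positions. $\square$

*Proof of the theorem.* Fix $\beta$ with $1/\beta$ an integer. Let $\ell$ be the largest multiple of $1/\beta$ with $2\ell\le n$. Draw $b_1,\dots,b_\ell$ independently as in Lemma A.4, and set

$$
A=[I_\ell,b_1,\dots,b_\ell].
$$

Pad $A$ with a separate identity block to reach $n$ columns. The extra coordinates of all plans below are zero.

**(a)** Take $\beta=1/3$ and write $\alpha=4/3-\gamma$. Let $\psi_j$ be zero on

$$
P_j=\{(z,e_j):z\ge0,\ \mathbf 1^\top z=\ell/3\}
$$

and infinite elsewhere. The choice $z=(\mathbf 1-b_j)/2$ shows that $\mathrm{OPT}\le\ell/2$.

Every feasible $z$ has the form $\frac13\mathbf 1-\zeta$ with $\zeta\perp\mathbf 1$, and its cost is

$$
\|z+b_j\|^2=\tfrac23\ell-2\langle\zeta,b_j-\tfrac13\mathbf 1\rangle+\|\zeta\|^2 .
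$$

If this is at most $\alpha\ell/2$, then $\zeta\ne0$ and

$$
\langle\zeta,b_j-\tfrac13\mathbf 1\rangle\ge\tfrac12\big(\|\zeta\|^2+\gamma\ell/2\big)\ge\|\zeta\|\sqrt{\gamma\ell/2}.
$$

By Lemma A.4, a fixed plan achieves this with probability at most $(\ell+1)e^{-\gamma\ell}$. Lemma A.5 gives $L=\Omega(\gamma n^2)$.

For the version with two tumor voxels, use instead the penalty

$$
\ell^2\big[(x_{\ell+j}-1)^2+(3\,\mathbf 1^\top z/\ell-1)^2\big]
$$

on the orthant. Again $\mathrm{OPT}\le\ell/2$, so both squares are at most $1/\ell$ for an $\alpha$-approximate plan. Set all coordinates outside $z$ and $x_{\ell+j}$ to zero, and rescale these two parts by factors $1+O(\ell^{-1/2})$ to reach $P_j$. Since $A\ge0$, the resulting cost is at most $(1+o(1))\alpha\ell/2$. The preceding argument applies with $\gamma/2$.

**A common step for (b) and (c).** Write $\bar b_j=b_j/\sqrt{\beta\ell}$ and define two plans

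$$
e=(0,\ e_j/\sqrt{\beta\ell}),\qquad f=(\bar b_j,\ 0).
$$

Both deliver the unit dose $Ae=Af=\bar b_j$. We will extract from the summary a unit vector $z$ with $\langle z,\bar b_j\rangle\ge\delta$, where $\delta>0$ depends only on $\alpha$.

Choose $\beta\le\delta^2/4$. Since $\langle z,\beta\mathbf 1\rangle\le\beta\sqrt\ell$, such a vector satisfies

$$
\langle z,b_j-\beta\mathbf 1\rangle\ge\tfrac\delta2\sqrt{\beta\ell}.
$$

By Lemma A.4, a fixed $z$ does so with probability $e^{-\Omega(\ell)}$. Lemma A.5 then shows that the summary has $\Omega(n^2)$ bits.

**(b)** Choose a unit vector $z\ge0$ with $E((z,0)+e)\ge4$. One exists, namely $\bar b_j$. Any such vector satisfies $2+2\langle z,\bar b_j\rangle\ge4/\alpha$, so we may take $\delta=2/\alpha-1$.

**(c)** We may assume that every matrix of the family has an $\alpha$-surrogate with at most $n^2$ nonzeros. Take a sparsest one, and let $S'$ and $\hat S$ be as in Lemma A.6. Put

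$$
\sigma=\|S'e\|,\qquad\sigma'=\|S'f\|,\qquad\rho=\langle S'e,S'f\rangle/(\sigma\sigma').
$$

Then $\sigma,\sigma'\in[1,8]$. We first bound $\rho$ from below. This step is symmetric in $e$ and $f$, so assume $\sigma\ge\sigma'$. With $\tau=\sqrt2-1$, set

$$
x=\frac e\sigma+\frac{\tau f}{\sigma'},\qquad y=\frac{1+2\tau\rho+\tau^2}{1+\tau\rho}\cdot\frac e\sigma .
$$

Both plans are nonnegative, and $\langle S'x,S'(y-x)\rangle=0$. Thus $x$ minimizes the surrogate on the segment from $x$ to $y$. The surrogate guarantee for that segment gives

$$
\sqrt\alpha\ \ge\ \frac{\|Ax\|}{\|Ay\|}\ \ge\ \phi(\rho):=\frac{(1+\tau)(1+\tau\rho)}{1+2\tau\rho+\tau^2}.
$$

The function $\phi$ is continuous and decreasing on $[-1,1]$, and $\phi(0)=(1+\sqrt2)/2=\sqrt{\alpha_\star}$. Since $\alpha<\alpha_\star$, we have $\rho\ge\rho_0$ for some $\rho_0>0$ depending only on $\alpha$.

For large $n$ it follows that $\langle\hat Se,\hat Sf\rangle\ge\rho_0/2$. Also $\|\hat Sx\|\le9\|Ax\|$ on the orthant. Define $g\in\mathbb R^\ell$ by

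$$
\langle g,z\rangle=\langle\hat Se,\hat S(z,0)\rangle\qquad\text{for all }z\in\mathbb R^\ell.
$$

This vector is determined by $\hat S$ and $j$. Its positive part satisfies $\langle g_+,\bar b_j\rangle\ge\rho_0/2$. For $z=g_+/\|g_+\|$ we have $\|g_+\|=\langle g,z\rangle\le81$. Hence $\langle z,\bar b_j\rangle\ge\delta:=\rho_0/162$.

By the common step, some $\hat S$ needs $\Omega(n^2)$ bits. Lemma A.6 then gives the bound on nonzeros. $\square$

### A.9 Proof of Theorem 4.2

*Proof.* Choose an odd prime $q\in[\sqrt n/2,\sqrt n]$ and identify $q^2$ beamlets with the points of the affine plane $\mathbb F_q^2$. Let $D=\lfloor q/(64\alpha)\rfloor$, which is at least one when $c$ is small. Take the $r=Dq$ lines in $D$ parallel classes. Each point lies on $D$ of these lines, and two lines share at most one point.

On line $i$, independently choose a uniform set of $(q-1)/2$ points, with indicator $b_i$. Let the rows of $A$ be $b_1,\dots,b_r$ and the rows of $I_n$. Let $\psi_i$ be zero on the plans that are supported on line $i$ and satisfy

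$$
0\le x\le\mathbf 1,\qquad\mathbf 1^\top x=(q+1)/2,
$$

and infinite elsewhere.

The indicator of the unchosen points of line $i$ is feasible. It gives dose zero to row $b_i$ and dose zero or one to every other row. Each of its points contributes to at most $D$ rows, so $\mathrm{OPT}\le Dq$. An $\alpha$-approximate plan therefore has $\langle b_i,x\rangle\le\sqrt{\alpha Dq}\le q/8$.

Restrict all vectors to line $i$ and put $\beta=(q-1)/(2q)$. Since $\|x\|\le\sqrt q$, such a plan satisfies

$$
\langle-x,b_i-\beta\mathbf 1\rangle\ge\frac{q^2-1}{4q}-\frac q8\ge\frac q{10}\ge\frac{\sqrt q}{10}\|x\| .
$$

By Lemma A.4, a fixed feasible plan does so with probability at most $(q+1)e^{-q/50}$. Lemma A.5 shows that an $\alpha$-planner needs $\Omega(rq)=\Omega(n^{3/2}/\alpha)$ bits.

An $\alpha$-estimator yields a $2\alpha$-planner on these instances, by minimizing $E+\psi_i$ within a factor of two. For an $\alpha$-surrogate $S$ with at most $n^2$ nonzeros, Lemma A.6 shows that $4\|\hat Sx\|^2$ is a $196\alpha$-estimator with $O(\mathrm{nnz}(S)\log n)$ bits. The remaining claims follow after decreasing $c$. $\square$
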